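# NEAR-LINEAR SUMMARIES OF WEIGHTED WINDOW MOMENTS FOR ONE-SHOT FEDERATED FORECASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-shot analytic federated forecasting transmits the second moment of each client's length-$d$ windows, a matrix whose size is quadratic in $d$. Lag profiles are much smaller, but they rely on Toeplitz structure, which is lost when windows are reweighted for robustness. We prove that the reweighted moment can still be compressed. For every bounded series with $C$ channels and all window weights in $[0,1]$, a deterministic message of $\tilde O(C^2d/\varepsilon^2)$ bits determines the weighted moment in the positive semidefinite order, up to $\varepsilon$ times the unweighted moment plus $\delta I$. The series length and $1/\delta$ enter only through logarithms. No stationarity, mixing or conditioning is assumed, and the weights may depend on the data. Suppose further that each client holds one series, with weights that are fixed before the upload and differ by a factor of at most $\Lambda$. Then $\tilde O(\Lambda^2C^2d/\varepsilon)$ bits per client give a linear forecaster whose pooled weighted ridge training loss is within a factor $1+\varepsilon$ of optimal, up to an additive $\delta$, for any ridge penalty of at least $\delta$. We prove that this cost is optimal up to logarithms when $\Lambda=2$, the horizon equals the input length, and $\varepsilon$ lies between $1/d$ and a small constant. The results concern communication, and no running-time bound is claimed.

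## 1 INTRODUCTION

Long-term time series forecasting (LTSF) is used for energy, weather and traffic data, which are usually recorded at many separate sites. Federated learning (FL) fits one model to such data without collecting the series (McMahan et al., 2017). Linear forecasters are competitive for LTSF (Zeng et al., 2023), and they can be fitted in one round from the clients' second moments (Alsulaimawi, 2026). With input length $L$ and horizon $H$, however, those moments contain $L^2+LH$ values.

FedTinyTS (Anonymous, 2027) replaces them with $L+H$ lag values. It first reweights the windows by their residuals and then imposes Toeplitz structure on the weighted moments. These two steps conflict. Reconstruction is proved exact only for unweighted stationary population moments, and under residual weights the compression error need not vanish with more data. The discarded part of the input moment ranges over a space of dimension $L(L-1)/2$. This leaves open whether any summary of near-linear size can preserve the weighted moments to a prescribed accuracy.

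A positive answer should meet three requirements. **(1) Compression under arbitrary weights.** The guarantee should hold for the observed series, however the weights were computed. **(2) Reliable aggregation.** The decoded matrices should be positive semidefinite, and the forecasting error should not be amplified by a condition number. **(3) Personalization from one broadcast.** The pooled moment should itself have a short summary, so that clients can combine it with their own data.

We give a protocol with one phase for each requirement. **Phase 1: Spectral Local Compression** encodes the weighted moment, including its non-Toeplitz part. **Phase 2: Analytic Global Solve** adds the decoded matrices and solves the normal equations. **Phase 3: Broadcast and Personalization** compresses the pooled moment again. With $d=L+H$ and $C$ jointly modeled channels, the contributions are as follows.

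- The weighted moment of any bounded series has a summary of $\tilde O(C^2d/\varepsilon^2)$ bits, with spectral error at most $\varepsilon$ times the unweighted moment plus a small ridge (Theorem 1). To our knowledge, this is the first guarantee for arbitrary weights that is subquadratic in $d$. Its core is a new metric entropy bound for sums of products of diagonal and circulant matrices (Theorem 4).
- When the weights lose at most a factor $\Lambda$ in any direction of the pooled moment, $\tilde O(\Lambda^2C^2d/\varepsilon)$ bits per series give a $(1+\varepsilon)$-optimal ridge forecaster, up to a small additive error (Theorem 2). This covers cross-channel forecasters. If the windows at the ends of each series have weight zero, a broadcast of the same size supports personalization.
- The dependence on $C$, $d$ and $\varepsilon$ is optimal up to logarithms, already for $H=L$ and weights in $[1/2,1]$, until the size of the dense matrix is reached (Theorem 3). Some polynomial dependence on $\Lambda$ is necessary for summaries with relative error (Proposition 1).

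## 2 RELATED WORK

**General FL and sketching.** Dense sufficient statistics recover ridge regression exactly at quadratic cost (Alsulaimawi, 2026). Interactive protocols for distributed least squares pay a quadratic term once rather than once per client (Ghadiri et al., 2024). Spectral sparsification keeps a number of rows linear in the dimension (Batson et al., 2012), but each row must still be sent, so the message remains quadratic. For general quadratic forms this cost is necessary (Andoni et al., 2016). Any saving must therefore use the overlap between windows.

**Structured moments for TS forecasting.** With constant weights, the window moment of one series has low displacement rank and an exact description of linear size (Friedlander et al., 1979). Sublinear methods for covariance estimation and low-rank approximation likewise assume a Toeplitz matrix (Eldar et al., 2020; Kapralov et al., 2023). Shi & Woodruff (2019) accelerate autoregression by row sampling, and they point out that Toeplitz structure does not survive the selection of rows. Arbitrary weights pose the same obstacle. FedTinyTS (Anonymous, 2027) is the closest work and the source of our question. It bounds the parameter error in terms of the discarded residual and a conditioning assumption, whereas we encode that residual.

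**Proof techniques.** We use Maurey's empirical method (Pisier, 1981), its multiscale form for convex hulls (Carl et al., 1999), and regularized spectral sampling (Cohen et al., 2017). Tapering is the classical remedy for spectral leakage (Dahlhaus, 1988). The new steps are the Gaussian width estimate of Lemma 2, the rank-halving code of Lemma 3, and their application to weighted windows.

## 3 PROPOSED METHOD

A client holds one or more series with values in $[-1,1]^C$. Each run of $d=L+H$ consecutive observations in a series forms a window $z_t=(x_t,y_t)\in\mathbb R^{Cd}$, with input $x_t\in\mathbb R^{CL}$ and target $y_t\in\mathbb R^{CH}$. The channel-independent backbone is the case $C=1$, with one series per channel.

There are at most $n$ windows, and each has a weight $w_t\in[0,1]$. Let $\bar w_t$ be the largest weight among windows $s$ of the same series with $|s-t|\le2d$. The *weighted moment* and its *envelope* are

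$$G=\sum_t w_tz_tz_t^\top,\qquad \bar G=\sum_t\bar w_tz_tz_t^\top. \tag{1}$$

The envelope is at most the unweighted moment. If weights within distance $2d$ differ by a factor of at most $\Lambda$, then $\bar G\preceq\Lambda G$.

The first $d$ and last $d$ windows of a series are its *end windows*. Let $\nu$ count the series that have an end window of nonzero weight. Writing $\Psi$ for $\Theta\in\mathbb R^{CL\times CH}$ stacked on $-I$, the training loss with ridge penalty $\lambda$ is

$$R_G(\Theta)=\operatorname{Tr}(\Psi^\top G\Psi)+\lambda\|\Theta\|_F^2=\sum_tw_t\|y_t-\Theta^\top x_t\|^2+\lambda\|\Theta\|_F^2. \tag{2}$$

There are $N$ clients, and all size and accuracy parameters are public. The notation $\tilde O$ hides a fixed power of $\log(NnCd\Lambda/(\varepsilon\delta))$, where parameters absent from a statement are omitted.

### 3.1 Phase 1: Spectral Local Compression

The client sends the observations and weights of its end windows directly. It covers the other windows with overlapping segments, which it tapers and Fourier transforms. In these coordinates a segment acts separately on each frequency band, and its weights act as a circulant matrix. The client uploads one small covariance matrix per band and uses it to whiten that band. The remaining unknown is a matrix

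$$Z=\sum_jX_j^*W_jX_j,$$

where $X_j$ is the whitened segment and $W_j$ is the circulant of its weights.

Sampling segments is not enough to describe $Z$. A series can have order $d$ segments, each with its own dominant frequency, and sending them all costs order $d^2$ values. The code therefore separates the spectral coefficients by magnitude. For each pair of magnitudes, a sample of the larger coefficients is sent explicitly. The smaller coefficients and the weights are then described jointly, with small average error on a given subspace. A second short message identifies the directions in which that description is still poor. They span less than half of the subspace, so logarithmically many stages suffice. The client simulates the decoder and sends all stages in one upload.

### 3.2 Phase 2: Analytic Global Solve

The server decodes a matrix $\hat G_i$ for each client $i$. It chooses pooling coefficients $\alpha_i\ge0$ that sum to one, and it minimizes Equation 2 with $\sum_i\alpha_i\hat G_i$ in place of $G$. The dense reference is $G_\alpha=\sum_i\alpha_iG_i$, with envelope $\bar G_\alpha=\sum_i\alpha_i\bar G_i$. Both $\alpha$ and $\lambda$ may be chosen after the upload.

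### 3.3 Phase 3: Broadcast and Personalization

The class of matrices $Z$ is closed under pooling. When all end windows have weight zero, the server can therefore apply the same code again and broadcast one summary of $G_\alpha$. Client $i$ combines it with its exact local moment to fit the forecaster for $G_i+\gamma G_\alpha$, for any $\gamma\in[0,1]$.

## 4 PERFORMANCE GUARANTEES

All proofs appear in Appendix B.

### 4.1 Communication Cost

**Theorem 1 (Compression of weighted moments).** *For $\varepsilon,\delta\in(0,1/2]$, there are a deterministic encoder and decoder with the following property. For all series and weights as in Section 3, the message has*

$$\tilde O\big(C^2d/\varepsilon^2+\nu Cd\big)$$

*bits, and the decoder returns a real symmetric matrix $\hat G$ with*

$$G\preceq\hat G\preceq G+\varepsilon\bar G+\delta I. \tag{3}$$

For a single series, the first term of the cost dominates. The weights can be Huber weights, binary masks, forgetting factors, or any other function of the data with values in $[0,1]$. The decoded moment is always positive semidefinite.

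### 4.2 Long-Term Forecasting Performance

Call $\Theta$ *$(\varepsilon,\delta)$-optimal for $G$* if $R_G(\Theta)\le(1+\varepsilon)\min R_G+\varepsilon\delta$.

**Theorem 2 (One-shot forecasting).** *Let $\varepsilon,\delta\in(0,1/2]$ and $\Lambda\ge1$. There is a deterministic protocol in which client $i$ uploads $\tilde O(\Lambda^2C^2d/\varepsilon+\nu_iCd)$ bits once. The following hold for every $\lambda\ge\delta$ and every $\alpha$ with $\bar G_\alpha\preceq\Lambda G_\alpha$.*

*(a) The server can compute a forecaster that is $(\varepsilon,\delta)$-optimal for $G_\alpha$.*

*(b) If every $\nu_i=0$, one broadcast of $\tilde O(\Lambda^2C^2d/\varepsilon)$ bits lets each client $i$ compute an $(\varepsilon,\delta)$-optimal forecaster for $G_\alpha$, and one for $G_i+\gamma G_\alpha$ for every $\gamma\in[0,1]$.*

The condition on $\Lambda$ compares two pooled matrices. It permits zero weights and places no restriction on the condition number of $G_\alpha$.

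### 4.3 Representation Efficiency

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds for $C\ge1$, $H=L\ge4$, $\lambda\in[0,1]$ and $0<\varepsilon\le c$. Consider one series with $O(CL^2)$ windows and weights in $[1/2,1]$. Suppose that, for every such input, a randomized $B$-bit message yields an $(\varepsilon,1)$-optimal forecaster with probability at least $2/3$. Then*

$$B\ge cC^2L\min\{1/\varepsilon,L\}-1.$$

*Consequently, for $d=2L$, sufficiently small $\varepsilon$ and $\delta\le\varepsilon/(CL)$, the guarantee in Equation 3 requires $\Omega(C^2d\min\{\varepsilon^{-2},d\})$ bits.*

The second term of each minimum corresponds to sending the dense matrix. The next result explains why Equation 3 uses $\bar G$ rather than $G$.

**Proposition 1 (The envelope cannot be omitted).** *Let $C=1$ and $\delta\le1/(2d)$. Suppose a deterministic summary guarantees $G\preceq\hat G\preceq2G+\delta I$ for every series with at most $d^2$ windows and weights in $[1/(8d^4),1]$. Then it has at least $\lfloor d^2/4\rfloor$ bits.*

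## 5 CONCLUSION

Reweighting destroys the Toeplitz structure of window moments, but it does not destroy their compressibility. At a fixed spectral accuracy relative to the envelope and a small ridge, the weighted moment of any bounded series has a description of near-linear size in the window length. For constant $\Lambda$ and $H=L$, this determines the one-shot cost of weighted linear forecasting up to logarithms.

Several limits remain. The codebooks come from covering arguments and the logarithmic factors are large, so no saving is claimed at benchmark window lengths. The guarantees concern training loss with weights fixed before the upload, which differs from minimizing a pooled Huber or absolute loss. The optimal dependence on $\Lambda$ and $\nu$ is open.

## REFERENCES

Z. Alsulaimawi. One-shot federated ridge regression: Exact recovery via sufficient statistic aggregation. arXiv:2601.08216, 2026.

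A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *ITCS*, 2016.

Anonymous. FedTinyTS: An ultra-low-communication one-shot federated learning framework for long-term time series forecasting. Under review at ICLR, 2027.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60(3), 1999.

M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

R. Dahlhaus. Small sample effects in time series analysis: A new asymptotic theory and a new estimate. *Annals of Statistics*, 16(2), 1988.

Y. C. Eldar, J. Li, C. Musco, and C. Musco. Sample efficient Toeplitz covariance estimation. In *SODA*, 2020.

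B. Friedlander, M. Morf, T. Kailath, and L. Ljung. New inversion formulas for matrices classified in terms of their distance from Toeplitz matrices. *Linear Algebra and its Applications*, 27, 1979.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In *STOC*, 2024.

M. Kapralov, H. Lawrence, M. Makarov, C. Musco, and K. Sheth. Toeplitz low-rank approximation with sublinear query complexity. In *SODA*, 2023.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

X. Shi and D. P. Woodruff. Sublinear time numerical linear algebra for structured matrices. In *AAAI*, 2019.

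J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.

A. Zeng, M. Chen, L. Zhang, and Q. Xu. Are transformers effective for time series forecasting? In *AAAI*, 2023.

## A MATHEMATICAL NOTATION

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A star denotes the conjugate transpose. Fix positive integers $m,k,J$, put $D=mk$, and fix an $m\times m$ unitary matrix $U$.

| Term | Meaning |
|---|---|
| $k$-diagonal | An $m\times D$ complex matrix with columns indexed by $(b,s)\in[m]\times[k]$, whose row $b$ vanishes outside the columns $(b,\cdot)$ |
| Normalized family | $k$-diagonal matrices $X_1,\dots,X_J$ with $\sum_jX_j^*X_j\preceq I$ |
| Multiplier | A matrix $W_j=U\Delta_jU^*$, where $\Delta_j$ is diagonal with entries $\Delta_j(t)\in[-1,1]$ |
| $\mathcal K$ | All sums $\sum_{j\le J}X_j^*W_jX_j$ with $(X_j)$ normalized and each $W_j$ a multiplier |
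| $\operatorname{Ent}(\mathcal S,\eta)$ | The base-two logarithm of the least size of a spectral-norm $\eta$-net of $\mathcal S$ contained in $\mathcal S$ |

The rows of a $k$-diagonal matrix are orthogonal, so its norm is its largest row norm. The squared row norms in a normalized family sum to at most $D$. Replacing rows by zero keeps a family normalized.

If every element of $\mathcal S$ can be recovered to within $\eta$ from $B$ bits, then $\operatorname{Ent}(\mathcal S,2\eta)\le B$, by choosing one element for each message. We pass between nets and messages in this way, and we absorb constant and logarithmic losses in accuracy by rescaling $\eta$.

## B THEORETICAL ANALYSIS

### B.1 Standard Tools

**(F1) Gaussian series** (Tropp, 2015, Theorem 4.1.1). Let $\Xi=\sum_ig_iA_i$, with fixed complex $p\times q$ matrices $A_i$ and independent standard normals $g_i$. Put $v=\max\{\|\mathbb E\,\Xi\Xi^*\|,\|\mathbb E\,\Xi^*\Xi\|\}$. Then $\mathbb E\|\Xi\|\le\sqrt{2v\log(p+q)}$.

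**(F2) Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $\Xi$ be a sum of independent centered $p\times q$ matrices, each of norm at most $b$. With $v$ defined as above,

$$\Pr(\|\Xi\|\ge t)\le(p+q)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

**(F3) Subsampling.** Let $K_j\succeq0$ be $D\times D$ matrices with $\sum_jK_j\preceq I$ and $\|K_j\|\le pb$. Keep each index independently with probability $p$. Applying (F2) with $v\le b$ gives

$$\Pr\Big(\Big\|p^{-1}\sum_{j\text{ kept}}K_j-\sum_jK_j\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2b(1+t/3)}\Big).$$

**(F4) Sudakov's inequality** (Ledoux & Talagrand, 1991, Theorem 3.18). A bounded subset $\mathcal T$ of a real Euclidean space contains a $t$-net whose size has logarithm $O\big(t^{-2}(\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle)^2\big)$, where $g$ is standard Gaussian.

### B.2 Entropy of One-Sided Products

Let $\mathcal A=(A_1,\dots,A_J)$ be subsets of $[m]$ with $\sum_j|A_j|\le M$, where $M\ge D$. Let $\Pi_j$ select the rows in $A_j$. For $\theta\in(0,1]$, let $\mathcal S(\mathcal A,\theta)$ consist of the matrices $S$ obtained by stacking the blocks

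$$S_j=\Pi_jW_jY_j,\qquad j\le J.$$

Here the $W_j$ are multipliers, and $(Y_j)$ is a normalized family whose nonzero rows have squared norm in $(\theta/2,\theta]$. Thus $\|S\|\le1$ and $\|S_j\|^2\le\theta$.

Let $u_{j,t}$ be the vector equal to $\Pi_jUe_t$ in block $j$ and zero elsewhere. Then

$$\sum_{j,t}u_{j,t}u_{j,t}^*=I,\qquad\sum_{j,t}\|u_{j,t}\|^2\le M.$$

In this subsection $0<\eta\le1$, and $\tilde O$ hides powers of $\log(2JM/\eta)$.

**Lemma 1 (Direct code).** $\operatorname{Ent}(\mathcal S(\mathcal A,\theta),\eta)=\tilde O(kD/\theta+M/\eta^2)$.

This code sends the whole family $(Y_j)$, so it is useful only when $\theta$ is large.

*Proof.* The family has at most $2D/\theta$ nonzero rows. List their positions and round their entries to precision of order $\eta/\sqrt{JD}$. This gives an $\eta$-net of the admissible families, in the norm of the stacked matrix, of size $2^{\tilde O(kD/\theta)}$. Replacing $(Y_j)$ by a net point changes $S$ by at most $\eta$.

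Now fix $(Y_j)$ and put $v_{j,t}=Y_j^*Ue_t$. Then

$$S=\sum_{j,t}\Delta_j(t)\,u_{j,t}v_{j,t}^*,\qquad\sum_{j,t}v_{j,t}v_{j,t}^*\preceq I.$$

The numbers $p_{j,t}=(\|u_{j,t}\|^2+\|v_{j,t}\|^2)/(2M)$ sum to at most one. With probability $p_{j,t}$ let $\xi=\pm u_{j,t}v_{j,t}^*/p_{j,t}$, where the sign has mean $\Delta_j(t)$. With the remaining probability let $\xi=0$.

Then $\mathbb E\xi=S$ and $\|\xi\|\le M$. Both $\mathbb E\xi\xi^*$ and $\mathbb E\xi^*\xi$ are at most $2MI$. By (F2), some average of $O(M\eta^{-2}\log(2M))$ values of $\xi$ is within $\eta$ of $S$. Each value is named by $O(\log(2Jm))$ bits. □

**Lemma 2 (Average error on a subspace).** *Let $P$ be an orthogonal projection of rank $r\ge1$ on $\mathbb C^D$. There is a subset of $\mathcal S(\mathcal A,\theta)$ of size $2^{\tilde O(kM/\eta^2)}$ that contains, for each $S\in\mathcal S(\mathcal A,\theta)$, a matrix $S'$ with*

$$\|(S-S')P\|_F\le\eta\sqrt r.$$

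The size bound depends on neither $\theta$ nor $r$.

*Proof.* For a column index $c=(b,s)$, put $v_c=Pe_c$. Write $u_{j,t}=\|u_{j,t}\|\hat u_{j,t}$ and $v_c=\|v_c\|\hat v_c$ with unit vectors $\hat u_{j,t}$ and $\hat v_c$, chosen arbitrarily for zero vectors. Expanding the product gives

$$SP=\sum_{j,t}\sum_{c=(b,s)}\Delta_j(t)\,U^*[t,b]\,Y_j[b,c]\;u_{j,t}v_c^*.$$

Let $\Gamma$ have the shape of $S$, with independent standard normal real and imaginary parts. Define $m\times D$ matrices

$$\Xi_j[t,c]=U^*[t,b]\;\hat v_c^*\Gamma^*\hat u_{j,t}.$$

They depend on $\mathcal A$ and $P$, but not on $S$. Two applications of Cauchy–Schwarz give

$$|\operatorname{Tr}(\Gamma^*SP)|\le\sum_j\|\Xi_j\|\Big(\sum_t\|u_{j,t}\|^2\Big)^{1/2}\Big(\sum_c|Y_j[b,c]|^2\|v_c\|^2\Big)^{1/2}\le\sqrt{Mr}\,\max_j\|\Xi_j\|. \tag{B1}$$

The last step uses $\sum_j|Y_j[b,c]|^2\le1$ and $\sum_c\|v_c\|^2=r$.

For fixed vectors,

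$$\mathbb E\big[(v^*\Gamma^*u)\,\overline{(v'^*\Gamma^*u')}\big]=2(v^*v')(u'^*u).$$

The rows and columns of $U$ are orthonormal. Therefore

$$\mathbb E\,\Xi_j\Xi_j^*=2kI,\qquad(\mathbb E\,\Xi_j^*\Xi_j)[c,c']=2\cdot\mathbf 1\{b=b'\}\,\hat v_{c'}^*\hat v_c.$$

The second matrix is block diagonal with $k\times k$ blocks, so its norm is at most $2k$. Apply (F1) to the block diagonal matrix with blocks $\Xi_j$. This gives

$$\mathbb E\max_j\|\Xi_j\|\le\sqrt{4k\log(2JD)}.$$

By Equation B1, the squared Gaussian width of the set of all $SP$ is at most $4kMr\log(2JD)$. Now apply (F4) with $t=\eta\sqrt r$. □

**Lemma 3 (Rank halving).** *Uniformly in $\theta$,* $\operatorname{Ent}(\mathcal S(\mathcal A,\theta),\eta)=\tilde O(kM/\eta^2)$.

The average error of Lemma 2 can thus be turned into a bound in every direction.

*Proof.* Put $\theta_0=\eta^2/(40\log(8D))$. If $\theta\ge\theta_0$, Lemma 1 suffices. Otherwise put $p=\theta/\theta_0<1$. The message is built in stages. A stage begins with a projection $P$ of rank $r\ge1$ that the decoder knows, and initially $P=I$.

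*Step 1: describe $S$ on the range of $P$.* Send the index of the matrix $S'$ from Lemma 2. Put $E=(S-S')P$. Then $\|E\|_F^2\le\eta^2r$, and each block satisfies $\|E_j\|^2\le4\theta$.

*Step 2: sample the error.* Keep each block independently with probability $p$. Let $Q$ be $p^{-1/2}$ times the coordinate projection onto the rows of the kept blocks. Put $\Sigma=E^*E+\eta^2I$.

Both of the families $K_j=\Sigma^{-1/2}E_j^*E_j\Sigma^{-1/2}$ and $K_j=Y_j^*Y_j$ satisfy the hypotheses of (F3) with $b=1/(10\log(8D))$. At $t=1/2$, each failure probability is at most $1/4$. Hence some choice of blocks satisfies

$$-\tfrac12\Sigma\preceq E^*Q^2E-E^*E\preceq\tfrac12\Sigma,\qquad p^{-1}\sum_{j\text{ kept}}Y_j^*Y_j\preceq2I. \tag{B2}$$

Send this $Q$, using at most $M$ bits. Replace $Y_j$ by $Y_j/\sqrt{2p}$ for kept blocks and by zero for the others. The second part of Equation B2 then shows that $QS/\sqrt2\in\mathcal S(\mathcal A,\theta_0/2)$. By Lemma 1, a further $\tilde O(kM/\eta^2)$ bits describe a matrix $F$ with $\|F-QS\|\le\eta$.

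*Step 3: locate the poor directions.* The decoder forms $\hat E=(F-QS')P$. The difference $\hat E-QE$ has norm at most $\eta$ and rank at most $r$. Taking the trace of Equation B2 on the range of $P$ gives $\|QE\|_F^2\le2\eta^2r$. Thus

$$\|\hat E\|_F^2\le(1+\sqrt2)^2\eta^2r<6\eta^2r.$$

Let $P'$ project onto the span of the right singular vectors of $\hat E$ with singular value above $4\eta$. Its range lies in that of $P$, and its rank is less than $6r/16<r/2$.

Let $v$ be a unit vector in the range of $P-P'$. Then $\|\hat Ev\|\le4\eta$, so $\|QEv\|\le5\eta$. Equation B2 gives

$$\|Ev\|^2\le2\|QEv\|^2+\eta^2\le51\eta^2.$$

Hence $\|(S-S')(P-P')\|\le8\eta$. The next stage begins with $P'$.

The projection reaches zero after at most $1+\log_2D$ stages. The differences $P-P'$ sum to $I$. The sum of the matrices $S'(P-P')$ is therefore within $8\eta(1+\log_2D)$ of $S$. Each stage costs $\tilde O(kM/\eta^2)$ bits, and rescaling $\eta$ completes the proof. □

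### B.3 Entropy of Weighted Moments

The next lemma is the standard multiscale form of Maurey's method, specialized to the spectral norm.

**Lemma 4 (Convex hulls).** *Let $0<\eta\le1/2$ and $B\ge1$. Let $\mathcal Z$ be a set of $D\times D$ matrices of norm at most one, with $\operatorname{Ent}(\mathcal Z,t)\le B/t^2$ for $\eta/2\le t\le1$. Then*

$$\operatorname{Ent}(\operatorname{conv}\mathcal Z,4\eta)=O\big(B\eta^{-2}\log^3(2/\eta)\log(2D)\big).$$

*Proof.* Write a point of the hull as $\mathbb EZ$, where $Z$ is a random element of $\mathcal Z$. Put $h=\lceil\log_2(1/\eta)\rceil$. Let $Z_0=0$, and for $1\le i\le h$ let $Z_i$ be a nearest point to $Z$ in a smallest $2^{-i}$-net.

The increment $Z_i-Z_{i-1}$ has norm at most $3\cdot2^{-i}$ and is named by $O(B4^i)$ bits. By (F2), its mean is within $\eta/h$ of an average of $O(h^24^{-i}\eta^{-2}\log(2D))$ of its values. The sum of these $h$ averages is within $2\eta$ of $\mathbb EZ$. It is named by $O(Bh^3\eta^{-2}\log(2D))$ bits. □

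**Theorem 4 (Entropy bound).** *For every unitary $U$ and $0<\eta\le1/2$,*

$$\operatorname{Ent}(\mathcal K,\eta)=O\big(mk^2\eta^{-2}\log^{O(1)}(2mkJ/\eta)\big).$$

For $k=1$, this is nearly linear in the side length of the matrices. The number of summands enters only through a logarithm.

*Proof.* Let $Z=\sum_jX_j^*W_jX_j$ and $h=\lceil\log_2(J/\eta^2)\rceil$. For $0\le\ell<h$, let $X_{j,\ell}$ retain the rows of $X_j$ whose squared norm lies in $(2^{-\ell-1},2^{-\ell}]$. The remaining rows, stacked over $j$, form a matrix of norm at most $\sqrt{J2^{-h}}\le\eta$. Removing them changes $Z$ by at most $2\eta$. It therefore suffices to describe each matrix

$$Z_{\ell\ell'}=\sum_jX_{j,\ell}^*W_jX_{j,\ell'}$$

to within $O(\eta')$, where $\eta'=\eta/h^2$. Taking adjoints, we may assume $\ell\le\ell'$.

Keep each $j$ independently with probability $p=2^{-\ell}$, and put

$$\tilde Z=p^{-1}\sum_{j\text{ kept}}X_{j,\ell}^*W_jX_{j,\ell'},\qquad\beta=7+\log\frac{4D}{p\eta'}.$$

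Then $\mathbb E\tilde Z=Z_{\ell\ell'}$ and $\|\tilde Z\|\le1/p$. Let $\mathcal E$ be the event that $p^{-1}\sum_{j\text{ kept}}X_{j,i}^*X_{j,i}\preceq\beta I$ for both $i=\ell$ and $i=\ell'$. At both levels $\|X_{j,i}\|^2\le p$. Applying (F3) with $b=1$ and $t=\beta-1\ge6$ gives

$$\Pr(\mathcal E^c)\le4De^{1-\beta}\le p\eta'.$$

Consequently,

$$\big\|Z_{\ell\ell'}-\mathbb E[\tilde Z\,\mathbf 1_{\mathcal E}]\big\|\le\eta'. \tag{B3}$$

Suppose $\mathcal E$ holds. For a kept $j$, let $A_j$ index the nonzero rows of $X_{j,\ell}$. For the other $j$, let $A_j$ be empty. Stack these rows and divide by $\sqrt{p\beta}$ to obtain a matrix $\tilde X$ of norm at most one. Each of its rows has squared norm above $1/(2\beta)$, so it has at most $M=\lceil2\beta D\rceil$ rows. Taking $Y_j=X_{j,\ell'}/\sqrt{p\beta}$ for kept $j$, and zero otherwise, gives

$$\tilde Z/\beta=\tilde X^*S,\qquad S\in\mathcal S(\mathcal A,\theta),\qquad\theta=2^{\ell-\ell'}/\beta.$$

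Let $\mathcal Z$ contain zero and all products $\tilde X^*S$ that can arise in this way for the given $\ell,\ell'$. To describe one to accuracy $t$, send $\mathcal A$ and the at most $kM$ nonzero entries of $\tilde X$ after rounding, and then apply Lemma 3 to $S$. Hence

$$\operatorname{Ent}(\mathcal Z,t)=\tilde O(kM/t^2)=\tilde O(mk^2/t^2).$$

By Equation B3, $Z_{\ell\ell'}$ is within $\eta'$ of $\beta\operatorname{conv}\mathcal Z$. Apply Lemma 4 at accuracy $\eta'/\beta$, and sum the costs over the $h^2$ pairs. □

### B.4 Reduction from Windows to Frequency Bands

Let $G^\circ$ be the part of $G$ contributed by windows that are not end windows. Put $m=4d$ and $J=n$. Let $\rho\ge2$ be the least integer with $nmCd\,4^{-\rho}\le\delta$, and put $k=C(2\rho+1)$. From now on, $U$ is the unitary Fourier transform on $\mathbb Z_m$.

**Lemma 5 (Tapered representation).** *There is a data-independent matrix $\Phi\in\mathbb C^{D\times Cd}$ with $\Phi^*\Phi=(2\rho+1)mI$ such that the following holds. For all series and weights, there are multipliers $W_j$ and $k$-diagonal matrices $B_j$, with entries of modulus at most $\sqrt m$, for which*

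$$G^\circ=4\Phi^*\Big(\sum_jB_j^*W_jB_j\Big)\Phi,\qquad\Phi^*\Big(\sum_jB_j^*B_j\Big)\Phi\preceq(2\rho+1)\bar G+\delta I. \tag{B4}$$

The first identity is exact. The taper is needed for the second bound, which avoids any conditioning assumption.

*Proof.* In each series, split the non-end windows into consecutive runs of $\lfloor d/\rho\rfloor+1$ windows, allowing the last run to be shorter. Let run $j$ begin at index $t_j$ and have largest weight $\mu_j$. Runs with $\mu_j=0$, and unused indices $j\le n$, receive zero matrices.

Define $\xi_j:\mathbb Z_m\to\mathbb R^C$ as follows. For $-d\le s<2d$, let $\xi_j(s)$ be the observation at time $t_j+s$. At the other residues let it be zero. These observations exist because $t_j$ is not an end window. For $a=(a_0,\dots,a_{d-1})\in(\mathbb C^C)^d$, put

$$f_j(\tau)=\sum_{l=0}^{d-1}\xi_j(\tau+l)^\top a_l.$$

Then $f_j(\tau)=z_{t_j+\tau}^\top a$ for $|\tau|\le d$, and $|f_j(\tau)|^2\le Cd\|a\|^2$ for every $\tau$.

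Use the taper

$$\varphi(\tau)=\cos^{2\rho}(\pi\tau/m)=\sum_{|s|\le\rho}\varphi_se^{2\pi\mathrm is\tau/m},\qquad0\le\varphi_s\le1.$$

For $0\le\tau\le d/\rho$, we have $\varphi(\tau)\ge1-\pi^2/(16\rho)\ge1/2$. For $d<|\tau|\le2d$, we have $\varphi(\tau)\le2^{-\rho}$.

Put $g_j=\sqrt{\mu_j}\,\varphi f_j$. Let $\Delta_j(\tau)=w_{t_j+\tau}/(4\mu_j\varphi(\tau)^2)$ when $t_j+\tau$ lies in run $j$, and let it be zero otherwise. These entries lie in $[0,1]$, and

$$a^*G^\circ a=4\sum_jg_j^*\Delta_jg_j. \tag{B5}$$

For $|\tau|\le d$, the definition of the envelope gives $\mu_j\le\bar w_{t_j+\tau}$. Each window is within distance $d$ of at most $2\rho+1$ starting indices in its series. Therefore

$$\sum_j\|g_j\|^2\le(2\rho+1)\,a^*\bar Ga+nmCd\,4^{-\rho}\|a\|^2. \tag{B6}$$

Finally, let $\hat a(b)=\sum_la_le^{2\pi\mathrm ibl/m}$, and let $\Phi a$ list the vectors $\hat a(b-s)$ for $b\in\mathbb Z_m$ and $|s|\le\rho$. Parseval's identity gives $\Phi^*\Phi=(2\rho+1)mI$. Also,

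$$(Ug_j)(b)=\sqrt{\mu_j}\sum_{|s|\le\rho}\varphi_s\,(U\xi_j)(b-s)^\top\hat a(b-s).$$

Thus $Ug_j=B_j\Phi a$ for a $k$-diagonal matrix $B_j$ with entries of modulus at most $\sqrt m$. With $W_j=U\Delta_jU^*$, Equations B5 and B6 give Equation B4. □

*Proof of Theorem 1.* The matrix $T=\sum_jB_j^*B_j$ is block diagonal, with $m$ blocks of size $k\times k$ and entries of modulus at most $nm$. Put $\delta'=\delta/((2\rho+1)m)$. Round the entries and add a small multiple of the identity to obtain a Hermitian block diagonal matrix $\hat T$ with

$$T\prec\hat T\preceq T+\delta'I.$$

Sending $\hat T$ costs $\tilde O(mk^2)=\tilde O(C^2d)$ bits.

The matrices $X_j=B_j\hat T^{-1/2}$ form a normalized family. Put $V=\hat T^{1/2}\Phi$, which the decoder knows. By Lemma 5,

$$G^\circ=4V^*ZV\ \text{ for some }Z\in\mathcal K,\qquad V^*V\preceq(2\rho+1)\bar G+2\delta I. \tag{B7}$$

Let $\eta=\varepsilon/(8(2\rho+1))$. By Theorem 4, $\tilde O(C^2d/\varepsilon^2)$ bits name a matrix $\hat Z\in\mathcal K$ with $\|\hat Z-Z\|\le\eta$. Both matrices are Hermitian, so

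$$G^\circ\preceq4V^*(\hat Z+\eta I)V\preceq G^\circ+8\eta V^*V\preceq G^\circ+\varepsilon\bar G+\tfrac\delta2I.$$

Taking entrywise real parts preserves the lower bound $G^\circ$ and the final upper bound.

The end windows of one series involve at most $4d$ observations and $2d$ weights. Send these for the $\nu$ relevant series, rounded so that their total contribution changes by at most $\delta/4$ in norm. This costs $\tilde O(\nu Cd)$ bits. Adding the rounded contribution and $\frac\delta4I$ to the matrix above gives Equation 3. □

### B.5 Accuracy of the Global and Personalized Solves

**Lemma 6 (Spectral error enters quadratically).** *Let $0\prec A\preceq\hat A\preceq(1+t)A$. Among matrices $\Psi$ whose target block is $-I$, let $\Psi_\star$ minimize $\operatorname{Tr}(\Psi^\top A\Psi)$ and let $\hat\Psi$ minimize $\operatorname{Tr}(\Psi^\top\hat A\Psi)$. Then*

$$\operatorname{Tr}(\hat\Psi^\top A\hat\Psi)\le(1+t^2)\operatorname{Tr}(\Psi_\star^\top A\Psi_\star).$$

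This standard least-squares estimate explains why forecasting costs $1/\varepsilon$ rather than $1/\varepsilon^2$.

*Proof.* Take corresponding columns $\psi_\star$ and $\hat\psi$, and put $e=\hat\psi-\psi_\star$. Optimality gives $e^\top A\psi_\star=0$ and $e^\top\hat A\hat\psi=0$. The excess loss of this column is therefore $e^\top Ae$. Since $0\preceq\hat A-A\preceq tA$, Cauchy–Schwarz gives

$$e^\top Ae\le e^\top\hat Ae=-e^\top(\hat A-A)\psi_\star\le t\,(e^\top Ae)^{1/2}(\psi_\star^\top A\psi_\star)^{1/2}.$$

Hence $e^\top Ae\le t^2\psi_\star^\top A\psi_\star$. Sum over the columns. □

**Lemma 7 (Recompression of the pool).** *Suppose all clients use the code of Theorem 1 with the same parameters, and every $\nu_i=0$. From the uploads, the server can form a message of $\tilde O(C^2d/\varepsilon^2)$ bits that determines a real symmetric $\hat G$ with*

$$G_\alpha\preceq\hat G\preceq G_\alpha+2\varepsilon\bar G_\alpha+\delta I.$$

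*Proof.* Round $\sum_i\alpha_i\hat T_i$ upward, by at most $\delta'I$, to a block diagonal matrix $\hat T$. Put

$$V=\hat T^{1/2}\Phi,\qquad Q_i=\sqrt{\alpha_i}\,\hat T_i^{1/2}\hat T^{-1/2}.$$

Each $Q_i$ is block diagonal, and $\sum_iQ_i^*Q_i\preceq I$. By Equation B7,

$$G_\alpha=4V^*ZV\ \text{ with }Z=\sum_iQ_i^*Z_iQ_i,\qquad V^*V\preceq(2\rho+1)\bar G_\alpha+3\delta I.$$

The server knows $Z'=\sum_iQ_i^*\hat Z_iQ_i$, which is within $\eta$ of $Z$. Each $\hat Z_i$ lies in $\mathcal K$, and right multiplication by $Q_i$ preserves $k$-diagonality. Hence $Z'$ lies in the class $\mathcal K$ with $J=Nn$.

The server broadcasts $\hat T$ and, by Theorem 4, a matrix $\hat Z$ in this class within $\eta$ of $Z'$. The matrix $4V^*(\hat Z+2\eta I)V$ lies between $G_\alpha$ and $G_\alpha+16\eta V^*V$. Since $16\eta(2\rho+1)=2\varepsilon$ and $48\eta\le1$, its real part is the required $\hat G$. □

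*Proof of Theorem 2.* Put $\delta_0=\delta/(CH)$. Apply Theorem 1 with accuracy $\sqrt\varepsilon/(2\Lambda)$ and additive parameter $\sqrt\varepsilon\,\delta_0$. For part (a), let $\hat G=\sum_i\alpha_i\hat G_i$. For part (b), take $\hat G$ from Lemma 7. In both cases,

$$0\preceq\hat G-G_\alpha\preceq\sqrt\varepsilon\,(G_\alpha+\delta_0I).$$

Let $A=G_\alpha+\operatorname{diag}(\lambda I_{CL},\delta_0I_{CH})$, and define $\hat A$ from $\hat G$ in the same way. Since $\lambda\ge\delta_0$, we have $A\preceq\hat A\preceq(1+\sqrt\varepsilon)A$. Moreover, $\operatorname{Tr}(\Psi^\top A\Psi)=R_{G_\alpha}(\Theta)+\delta$. Lemma 6 now gives $(\varepsilon,\delta)$-optimality.

For personalization, replace $G_\alpha$ and $\hat G$ by $G_i+\gamma G_\alpha$ and $G_i+\gamma\hat G$. The same inequalities hold because $G_i\succeq0$ and $\gamma\le1$. □

### B.6 Proofs of the Lower Bounds

*Proof of Theorem 3.* Put

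$$C_1=\max\{1,\lfloor C/2\rfloor\},\qquad K=\big\lfloor\min\{1/(2560\varepsilon),\,L/4\}\big\rfloor.$$

For small enough $c$, we have $K\ge1$. Let $q$ be the largest power of two that is at most $L/2$. Then $K\le L/4<q$.

*The series.* A *motif* consists of a unit spike $u$ at time $0$, a signal $v$ of Euclidean norm one supported on times $L,\dots,L+q-1$, and signs $\omega_0,\dots,\omega_{q-1}$. For each motif, the series contains one copy of $u+v$ and one copy of $u-v$. Copies are separated from each other and from both ends by $2L$ zeros.

Number the window positions from zero. For $0\le p<q$, the window with the spike $u$ at position $p$ has weight $(3+\omega_p)/4$ in the first copy and $(3-\omega_p)/4$ in the second. In that window, $v$ lies entirely in the target. Every other window has weight $3/4$.

Let $u_{(p)}$ and $v_{(p)}$ be the windows of $u$ and $v$ in which time $0$ falls at position $p\in\mathbb Z$. The motif contributes

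$$\frac32\sum_{p\in\mathbb Z}\big(u_{(p)}u_{(p)}^\top+v_{(p)}v_{(p)}^\top\big)+\frac12\sum_{p=0}^{q-1}\omega_p\big(u_{(p)}v_{(p)}^\top+v_{(p)}u_{(p)}^\top\big) \tag{B8}$$

to $G$. We use $C_1K$ motifs, which encode $n_\sigma=C_1^2Kq$ independent uniform signs $\sigma$.

- If $C=1$, motif $\kappa\in\{0,\dots,K-1\}$ has $v$ equal to a unit spike at time $L+\kappa$, and $\omega_p=\sigma_{\kappa,p}$.
- If $C\ge2$, there is a motif for each channel $a\le C_1$ and each $\kappa\in\{0,\dots,K-1\}$. Its spike $u$ is in channel $a$, and $\omega$ is row $\kappa$ of a $q\times q$ Hadamard matrix. Its signal $v$ has independent entries $\pm(C_1q)^{-1/2}$ at the $q$ permitted times in channels $C_1+1,\dots,2C_1$.

The series has $O(C_1KL)=O(CL^2)$ windows.

*The moment.* Let $\mathcal I$ be the input coordinates of the first $C_1$ channels. By Equation B8, the block of $G$ on $\mathcal I$ is $gI$, where $g=3K$ if $C=1$ and $g=3K/2$ otherwise. The block between $\mathcal I$ and the other inputs is zero. The block between $\mathcal I$ and the targets is $Z/2$, where

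$$Z=\sum_{i=1}^{n_\sigma}\sigma_iE_i.$$

The fixed matrices $E_i$ have squared Frobenius norm $1/C_1$. They are orthogonal, because any two have disjoint supports or carry different Hadamard rows on the same support. Each motif contributes $3L$ to the trace of the target block, so

$$\min R_G\le R_G(0)=3C_1KL.$$

*Decoding.* The rows $\Theta_{\mathcal I}$ enter $R_G$ only through the term

$$(g+\lambda)\Big\|\Theta_{\mathcal I}-\frac{Z}{2(g+\lambda)}\Big\|_F^2.$$

An $(\varepsilon,1)$-optimal forecaster makes this term at most $4\varepsilon C_1KL$. Put $\hat Z=2(g+\lambda)\Theta_{\mathcal I}$. Since $g+\lambda\le4K$,

$$\|\hat Z-Z\|_F^2\le64\varepsilon C_1K^2L.$$

Estimate $\sigma_i$ by the sign of $\langle\hat Z,E_i\rangle_F$. By orthogonality, each error contributes at least $1/C_1$ to $\|\hat Z-Z\|_F^2$. The number of errors is thus at most

$$64\varepsilon C_1^2K^2L\le256\varepsilon Kn_\sigma\le n_\sigma/10.$$

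Fix the protocol's randomness so that it succeeds on at least two thirds of the sign vectors. A Hamming ball of radius $n_\sigma/10$ has at most $2^{n_\sigma/2}$ points. Hence $2^B2^{n_\sigma/2}\ge\frac23\,2^{n_\sigma}$, which gives $B\ge n_\sigma/2-1$. This proves the first claim.

For the second claim, take $\lambda=1$ and note that $\bar G\preceq2G$. Put $A=G+\operatorname{diag}(I,I/(CL))$, and define $\hat A$ from $\hat G$ in the same way. Equation 3 with $\delta\le\varepsilon/(CL)$ gives $A\preceq\hat A\preceq(1+2\varepsilon)A$. By Lemma 6, the summary yields a $(4\varepsilon^2,1)$-optimal forecaster. The first claim now applies. □

*Proof of Proposition 1.* Put $r=\lfloor d/2\rfloor$. For $\sigma\in\{0,1\}^{r\times(d-r)}$, concatenate the $r$ blocks $(e_i,\sigma_{i,\cdot})\in\{0,1\}^d$ into one series. Give weight one to the $r$ windows that equal these blocks in position, and weight $1/(8d^4)$ to all others. Call the resulting moment $G_\sigma$.

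Suppose $\sigma$ and $\sigma'$ differ in column $l$, and put $a=(-\sigma_{\cdot,l},e_l)$. Then $\|a\|^2\le d$. This vector is orthogonal to every block of $\sigma$, and it has inner product $\pm1$ with some block of $\sigma'$. There are at most $d^2$ windows, each of squared norm at most $d$. Therefore

$$a^\top G_\sigma a\le1/8,\qquad a^\top G_{\sigma'}a\ge1.$$

If both series had the same message, their common $\hat G$ would satisfy $1\le a^\top\hat Ga\le1/4+\delta d\le3/4$, which is impossible. All $2^{r(d-r)}$ messages are therefore distinct, and $r(d-r)=\lfloor d^2/4\rfloor$. □
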